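\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[sort]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\allowdisplaybreaks

\title{The Trade-off Between Overshoot and Sample Complexity in Q-Learning for Two-Player Zero-Sum Markov Games: A Switching System View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax Q-learning is a switching system that never amplifies a perturbation of its table. This paper determines the statistical cost of such stability. We consider algorithms that keep several Q-tables, update them by prescribed linear filters, and bootstrap through arbitrary Lipschitz functions. The overshoot $\kappa$ of an algorithm is the largest factor by which it amplifies a one-time perturbation of its tables. Let $H$ be the effective horizon. For $1\le\kappa\le H$, large state spaces and small accuracy $\varepsilon$, we prove that the best sample complexity at overshoot $\kappa$ is $H^4/(\kappa\varepsilon^2)$ per table entry, up to logarithmic factors. The lower bound requires no monotonicity or contraction property, and a three-table algorithm attains it for every $\kappa$. Hence every algorithm in the class that reaches the information-theoretic limit $H^3/\varepsilon^2$ amplifies some perturbation by a factor of nearly $H$.
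\end{abstract}

\section{Introduction}

Q-learning~\cite{watkins} and minimax Q-learning~\cite{littman}, its counterpart for zero-sum Markov games~\cite{shapley}, estimate optimal values by averaging bootstrapped targets. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. Up to logarithmic factors, $H^3/\varepsilon^2$ samples per state-action pair are necessary and sufficient to estimate the optimal Q-function of a Markov decision process (MDP) within $\varepsilon$~\cite{azar13}. Q-learning with the usual step-sizes needs $H^4/\varepsilon^2$ samples~\cite{li}, and several modified recursions remove the extra factor~\cite{sidford18,wainwright,kozuno}. A separate line of research models Q-learning as a switching system~\cite{leehuhe,lee23,lee26}. In particular, Lee's finite-time analysis of minimax Q-learning~\cite{lee23} rests on the fact that every mode has infinity norm below one. A perturbation of the table is therefore never amplified, however the greedy actions switch.

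In this paper, we ask how much of this stability an algorithm must give up in order to use fewer samples. We measure the loss by the \emph{overshoot} $\kappa$: if the tables are perturbed once, their expected deviation at any later time is at most $\kappa$ times the perturbation. We show that, within a broad class of algorithms, the optimal number of samples per table entry is
\begin{equation}\label{eq:law}
\widetilde\Theta\left(\frac{H^4}{\kappa\,\varepsilon^2}\right),\qquad 1\le\kappa\le H .
\end{equation}
The known rates $H^4$ and $H^3$ are the two ends of this curve.

\paragraph{Contributions}
\begin{enumerate}
\item Theorem~\ref{thm:lower} gives the lower bound in~\eqref{eq:law}. The algorithm may use many tables, filters with negative weights, and backup functions that are neither monotone nor nonexpansive. Their Lipschitz constants affect the required problem size, but enter the error bound only through a logarithm.
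\item Theorem~\ref{thm:upper} attains~\eqref{eq:law} for every $\kappa$, in both alternating and simultaneous games. The algorithm is minimax Q-learning with a constant step-size and an extrapolated target.
\item Corollary~\ref{cor:peak} concludes that a statistically optimal algorithm in the class has overshoot $\widetilde\Omega(H)$. It therefore has no common Lyapunov norm that is well conditioned relative to the infinity norm.
\end{enumerate}

The lower bound compares a fixed game with a fictitious environment in which many small action gaps are redrawn about $H/\kappa$ times. The redrawn gaps are too short-lived for any estimator to measure their average size. However, one redrawing changes the tables by only about one gap, so an algorithm with overshoot $\kappa$ behaves almost identically in the two environments.

The results concern the estimation of the Q-function. The sampling order and the filters must not depend on the observed transitions, and the numbers of states and samples must be polynomially large. Experience replay, Markovian observations, and discontinuous backups such as that of double Q-learning~\cite{hasselt} are not covered.

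\paragraph{Related works}
Li et al.~\cite{li} proved the quartic lower bound for synchronous Q-learning with a specified family of step-sizes, and attributed it to the overestimation described by van Hasselt~\cite{hasselt}. Peng~\cite{peng} obtained upper and lower bounds for specified asynchronous procedures. Zhang et al.~\cite{zhang} characterized the bias of nonsmooth stochastic approximation, and Salgia and Chi~\cite{salgia} established a trade-off between samples and communication in federated Q-learning. A recent survey is~\cite{survey}. These works do not relate the sample complexity to the transient response.

The cubic rate is attained by variance reduction in MDPs~\cite{sidford18,wainwright} and in turn-based games~\cite{sidford20}. Kozuno et al.~\cite{kozuno} attained it with mirror descent value iteration~\cite{vieillard}, a relative of speedy Q-learning~\cite{speedy}. Our algorithm uses their extrapolated target, with the max-min operator in place of the maximum. What we add is the bound on its overshoot and its optimality along the whole curve~\eqref{eq:law}.

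That fast convergence can force large transients is familiar in control as the peaking phenomenon~\cite{peaking}. Accelerated optimization methods show related transient growth~\cite{transient} and error accumulation~\cite{devolder}. Our proof of the lower bound borrows the moment-matching priors of Lepski, Nemirovski and Spokoiny~\cite{lns} and Cai and Low~\cite{cailow}. Its comparison system is inspired by the coupling method for mean-field limits~\cite{sznitman}.

\section{Preliminaries and problem formulation}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the infinity norm or its induced matrix norm, and all Lipschitz constants refer to it. Inequalities and scalar functions act on vectors entrywise. The vector of ones is $\mathbf 1$, $t^+=\max\{t,0\}$, and $\log$ is the natural logarithm. The letter $C$ denotes an absolute constant that may change from line to line. We assume $\gamma\in[1/2,1)$, so that $H\ge2$, and often use $1+\gamma H=H$.

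\subsection{Two-player zero-sum Markov game}
A game has a finite state-space $\mathcal S$, an action-space $\mathcal A$ for the user, who maximizes, and an action-space $\mathcal B$ for the adversary, who minimizes. Put $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal B$ and $n=|\mathcal Z|$. From a triple $z=(s,a,b)$, the next state is $s'\sim P(\cdot|z)$ and the reward is $r(z,s')\in[-1,1]$, with mean $R(z)$. For an alternating game, define
\[
(\M Q)(s)=\max_{a\in\mathcal A}\min_{b\in\mathcal B}Q(s,a,b).
\]
For a simultaneous game, $(\M Q)(s)$ is the value of the matrix $Q(s,\cdot,\cdot)$ in mixed strategies. In both cases $\M$ is monotone, nonexpansive and positively homogeneous, and it commutes with the addition of constants. The optimal Q-function $Q^*$ is the fixed point of the $\gamma$-contraction $FQ=R+\gamma P\M Q$. It satisfies $\|Q^*\|\le H$, and we write $V^*=\M Q^*$. The case $|\mathcal B|=1$ is an MDP.

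\subsection{Sampling schedule}
A \emph{schedule} is a fixed sequence of nonempty sets $\mathcal Z_0,\dots,\mathcal Z_{K-1}\subseteq\mathcal Z$. At step $k$, the learner receives an independent sample $s_k'(z)\sim P(\cdot|z)$ and its reward for each $z\in\mathcal Z_k$.

\begin{definition}
A schedule is \emph{$T$-balanced} if, for every integer $1\le J\le\sqrt T$, its ste␣ps can be cut into $J$ consecutive intervals, each containing between $T/(2J)$ and $2T/J$ samples of every triple.
\end{definition}

In particular, $K\le2nT$. Synchronous sampling for $T$ steps is $T$-balanced. By Chernoff's bound, so are $nT$ steps of the i.i.d.\ model of~\cite{lee23} with the uniform distribution, with probability tending to one as $T/\log^2(nT)\to\infty$.

\subsection{Switching system}
A stability estimate for a linear switching system $e_{k+1}=A_{\sigma_k}e_k$ usually reads $\|e_k\|\le\kappa\rho^{k-k_0}\|e_{k_0}\|$. Here $\rho\le1$ is the decay rate and $\kappa\ge1$ bounds the overshoot. For example, suppose that no mode increases a norm $|\cdot|_*$ with $\|e\|\le|e|_*\le\kappa\|e\|$. Then $|\cdot|_*$ is a common Lyapunov norm with condition number at most $\kappa$, and the estimate holds with $\rho=1$.

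\section{Multi-table Q-learning}

\subsection{Assumptions and definitions}
\begin{definition}
A \emph{scheme} with $m$ tables stores a vector $X_k(z)\in\mathbb R^m$ for each triple. Let $X_k[s]$ collect the vectors $X_k(s,a,b)$ at the state $s$. The scheme performs the update
\begin{align}
y_k(z)&=r(z,s')\mathbf 1+\gamma\,\Phi_k(s',X_k[s']),\qquad s'=s'_k(z),\label{eq:target}\\
X_{k+1}(z)&=U_k(z)X_k(z)+D_k(z)y_k(z),\label{eq:filter}
\end{align}
and returns $\widehat Q=\Psi(X_K)\in\mathbb R^n$. Here $U_k(z),D_k(z)\in\mathbb R^{m\times m}$, with $D_k(z)=0$ for $z\notin\mathcal Z_k$, and the \emph{backup} $\Phi_k$ takes values in $\mathbb R^m$. The objects $X_0,U_k,D_k,\Phi_k,\Psi$ may depend on $\gamma$ and the schedule, but not on the game or the samples.
\end{definition}

Minimax Q-learning has $m=1$, the backup $\M$, and $(U_k(z),D_k(z))=(1-\alpha,\alpha)$ at the sampled triples. Target tables, iterate averaging and momentum correspond to other filters~\eqref{eq:filter}. Soft maxima, minima over an ensemble~\cite{maxmin}, and the differences of value estimates used in variance reduction correspond to other backups.

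The coefficient of $y_u(z)$ in $X_k(z)$ is $\Gamma_{k,u}(z)=U_{k-1}(z)\cdots U_{u+1}(z)D_u(z)$. Let $w^l_{k,u}(z)$ be the sum of the absolute values in its $l$-th row. We make three assumptions, with parameters $W,\Lambda,L\ge1$ and $\omega\in(1/2,1]$.

\begin{assumption}[Scale]\label{as:scale}
We have $\sum_{u<k}w^l_{k,u}(z)\le W$ for all $k,l,z$, and $\Psi$ is $W$-Lipschitz. On every game, almost surely, $\|X_k\|\le WH$ and $\|\Phi_k(s,X_k[s])\|\le WH$ for all $k,s$.
\end{assumption}
\begin{assumption}[Step-size]\label{as:step}
If step $u$ gives the $i$-th sample of $z$, then $w^l_{k,u}(z)\le\Lambda i^{-\omega}$ for all $k>u$ and $l$.
\end{assumption}
\begin{assumption}[Continuity]\label{as:lip}
Each $\Phi_k(s,\cdot)$ is $L$-Lipschitz.
\end{assumption}

Assumption~\ref{as:scale} fixes the units, since otherwise the overshoot could be changed by rescaling a table. We regard $W$ as a constant. Assumption~\ref{as:step} admits the step-sizes $i^{-\omega}$ and $1/(1+i/H)$, as well as constant step-sizes up to $\Lambda(2T)^{-\omega}$.

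\subsection{A scheme as a stochastic switching system}
Start two runs at step $k_0$ from tables $x$ and $x'$, and feed them the same samples. Add disturbances $d_k(z)$ to the targets of the second run. The disturbances may be random, but the samples after any step must be independent of the samples and disturbances up to that step.

An increment of $\Phi_k(s,\cdot)$ can be written as a matrix of norm at most $L$ times the increment of its argument. Hence $e_k=X'_k-X_k$ obeys an affine switching system $e_{k+1}=A_ke_k+D_kd_k$, whose mode depends on the samples and the tables.

\begin{definition}[Overshoot]
Let $\kappa\ge1$ and $G\ge H$. A scheme is \emph{$(\kappa,G)$-stable} if
\begin{equation}\label{eq:iss}
\E\|X_k-X'_k\|\le\kappa\|x-x'\|+G\bar d
\end{equation}
for every game, all $k_0\le k\le K$, all $x,x'$, and all disturbances bounded in norm by a constant $\bar d$. We call $\kappa$ the overshoot and $G$ the disturbance gain.
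\end{definition}

The following is a pathwise version of the stability property used in~\cite{lee23}.

\begin{proposition}\label{prop:nonexp}
If $L=1$ and every matrix $[U_k(z)\ \ D_k(z)]$ has norm at most one, then the scheme is $(1,H)$-stable.
\end{proposition}
\begin{proof}
Put $e=\|x-x'\|+H\bar d$. If the tables differ by at most $e$, then the targets differ by at most $\gamma e+\bar d\le e$. By~\eqref{eq:filter}, the next tables also differ by at most $e$.
\end{proof}

\section{Finite-time lower bound}

Fix a $T$-balanced schedule and a $(\kappa,G)$-stable scheme satisfying Assumptions~\ref{as:scale}--\ref{as:lip}. Define
\[
\ell=2\log(7mnT),\qquad N=\lceil C_0W^6G^2L^4\ell\rceil,\qquad q=2\lceil\log_2(4NH)\rceil .
\]
Let $c_0\in(0,1]$ be the absolute constant of Lemma~\ref{lem:priors} in the Appendix. We take the absolute constant $C_0\ge648$ so large that $N\ge320q^2/c_0^2$. This is possible because $N\ge C_0H^2$, so that $q=O(\log N)$.

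\begin{assumption}[Problem size]\label{as:size}
$|\mathcal A|\ge2$, $|\mathcal S|\ge N+3$, and $T^{\omega-1/2}\ge100\Lambda\ell qNH^{3/2}$.
\end{assumption}

We will use the quantities
\begin{equation}\label{eq:param}
c_1=\frac{c_0}{2800W^3},\qquad B=\Big\lceil\frac{c_1H}{\kappa q}\Big\rceil,\qquad
\vartheta=\sqrt{\frac{qHB}{8\mathrm eT}},\qquad J_0=10NBq .
\end{equation}
Then $B\le H$, and Assumption~\ref{as:size} gives $\vartheta<1$ and $J_0\le\sqrt T$.

The \emph{initial period} is the first interval of a balanced partition into $J_0$ intervals. Removing it from a balanced partition into $B$ intervals leaves $B$ \emph{blocks}, each with at most $2T/B$ samples of every triple. By Assumption~\ref{as:step}, every sample after the initial period has weight at most $\bar w=2\Lambda J_0T^{-\omega}$. Assumption~\ref{as:size} implies
\begin{equation}\label{eq:small}
\bar w\ell\le\frac1{5\sqrt{HT}}\le\min\Big\{\frac\vartheta H,\frac1N\Big\}.
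\end{equation}

\subsection{A family of games}
For $\theta\in[-\vartheta,\vartheta]^N$, the game $\mathcal G_\theta$ has a central state $0$, decision states $1,\dots,N$, and absorbing states $\oplus,\ominus$ with rewards $1,-1$. All other rewards are zero, and any remaining states are absorbing. For $|t|\le\vartheta$, define a distribution of the next state by
\[
P_t(\oplus)=\frac{1+t}{2H},\qquad P_t(\ominus)=\frac{1-t}{2H},\qquad P_t(0)=\gamma .
\]
Every triple at state $0$ leads to a uniformly random decision state. At a decision state $i$, the \emph{risky} triple $(i,1,1)$ follows $P_{\theta_i}$. The triples $(i,1,b)$ with $b\ne1$ lead to $\oplus$, and the triples $(i,a,b)$ with $a\ne1$ follow $P_0$.

Since $V^*(\oplus)=H$ and $V^*(\ominus)=-H$, we have $Q^*(i,1,1)=\gamma^2V^*(0)+\gamma\theta_i$. The action $b=1$ is dominant for the adversary. Thus $V^*(i)=\gamma^2V^*(0)+\gamma\theta_i^+$ in both the alternating and the simultaneous game, and
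\begin{equation}\label{eq:value}
Q^*(0,1,1)=V^*(0)=\frac gN\sum_{i=1}^N\theta_i^+,\qquad g=\frac{\gamma^2}{1-\gamma^3}\ge\frac H7 .
\end{equation}
All these games have the same rewards and the same possible sample paths.

\subsection{Comparison system}
An arbitrary change of $\theta$ can move the value by order $H\vartheta$. The next proposition shows that redrawing $\theta$ from the same product distribution moves the tables by only order $\vartheta$, even if the scheme is far from nonexpansive.

\begin{proposition}\label{prop:couple}
Let $[k_0,k_1)$ be a block, and let $x$ be a possible value of $X_{k_0}$ on $\mathcal G_0$. Let $\nu$ be a distribution on $[-\vartheta,\vartheta]$, and let $\theta,\theta'$ be independent with law $\nu^{\otimes N}$. The runs $X$ on $\mathcal G_\theta$ and $X'$ on $\mathcal G_{\theta'}$, both started from $x$ at step $k_0$, can be coupled so that
\[
\E\|X_{k_1}-X'_{k_1}\|\le10W^2\vartheta .
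\]
\end{proposition}
\begin{proof}
Give both runs the same samples at the triples that are not risky. For each sample of a risky triple, draw a uniform variable $\upsilon\in[0,1]$. Under the parameter $t$, let the next state be $\oplus$ if $\upsilon<(1+t)/(2H)$, $\ominus$ if $(1+t)/(2H)\le\upsilon<1/H$, and $0$ otherwise. Call the sample \emph{pivotal} if $|2H\upsilon-1|\le\vartheta$, which has probability $\vartheta/H$. Only a pivotal sample can depend on $t$, and its outcome is $\oplus$ or $\ominus$. Let $\Omega$ collect all these random variables. It is independent of $(\theta,\theta')$.

\emph{Step 1: a system that does not depend on $\theta$.}
The tables at the absorbing states evolve deterministically, and we use the same ones in all systems below. The comparison system also has tables $Y_k[0]$ at the central state and a copy $Y_k[i;t]$ of the tables at state $i$ for every $|t|\le\vartheta$. All start from $x$ and use the filter~\eqref{eq:filter}.

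The copy $(i;t)$ generates its next states with the parameter $t$, and reads $Y_k[0]$ when the next state is $0$. A central triple whose next state is $i$ uses the averaged target
\[
\gamma\int\Phi_k(i,Y_k[i;t])\,\nu(dt).
\]
Thus $Y$ is a function of $\Omega$ alone.

Consider the following inequalities for $k_0<k\le k_1$, $1\le l\le m$ and $1\le i\le N$, with sums over the samples of $z$ at steps $k_0\le u<k$:
\begin{align}
\sum_uw^l_{k,u}(z)\,1\{\text{sample $u$ is pivotal}\}&\le3W\vartheta/H&&(z\text{ risky}),\label{eq:a}\\
\sum_uw^l_{k,u}(z)\,1\{s'_u(z)=i\}&\le3W/N&&(z\text{ central}).\label{eq:b}
\end{align}
There are at most $2nmK$ of them. Each fails with probability at most $\mathrm e^{-\ell}$, by Lemma~\ref{lem:chernoff} and~\eqref{eq:small}. Two copies of state $i$ receive the same targets except at pivotal samples. There the targets differ by at most $2WH$, by Assumption~\ref{as:scale} at $\oplus$ and $\ominus$. Hence~\eqref{eq:a} implies
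\begin{equation}\label{eq:copies}
\|Y_k[i;t]-Y_k[i;t']\|\le6W^2\vartheta\qquad\text{for all }k,i,t,t'.
\end{equation}

\emph{Step 2: the effect of $\theta$ at the central state.}
For a sample of a central triple $z$ with $s'_u(z)=i$, put
\[
\epsilon_u(z)=\gamma\Phi_u(i,Y_u[i;\theta_i])-\gamma\int\Phi_u(i,Y_u[i;t])\,\nu(dt),
\]
and let $E_k(z)=\sum_u\Gamma_{k,u}(z)\epsilon_u(z)$. Condition on an $\Omega$ satisfying~\eqref{eq:a} and~\eqref{eq:b}, and group the terms of one entry of $E_k(z)$ according to $i$. The $i$-th group depends only on $\theta_i$ and has mean zero. By~\eqref{eq:b} and~\eqref{eq:copies}, its absolute value is at most $18W^3L\vartheta/N$. Hoeffding's inequality and a union bound show that, except with probability $nmK\mathrm e^{-\ell}$,
\begin{equation}\label{eq:c}
\max_{k_0\le k\le k_1}\|E_k\|\le18W^3L\vartheta\sqrt{2\ell/N}\le\frac{\vartheta}{GL}.
\end{equation}
Define $E'_k$ likewise from $\theta'$. Let $\mathcal E$ be the event that \eqref{eq:a} and \eqref{eq:b} hold and that \eqref{eq:c} holds for both $E$ and $E'$. Since $K\le2nT$ and $H\le T$,
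\[
\mathbb P(\mathcal E^c)\le4nmK\mathrm e^{-\ell}\le1/(5T)\le\vartheta/H .
\]

\emph{Step 3: comparison with the actual runs.}
Define $\widetilde X_k[0]=Y_k[0]+E_k$ and $\widetilde X_k[i]=Y_k[i;\theta_i]$. By linearity of the filter, the central tables of $\widetilde X$ obey \eqref{eq:target}--\eqref{eq:filter} exactly, with the samples of $X$. At the decision states, the only discrepancy is that $Y_k[0]$ is read in place of $\widetilde X_k[0]$. Thus $\widetilde X$ is a run on the samples of $X$ with a disturbance of norm at most $L\|E_k\|$ at step $k$. Given $\theta$, this disturbance depends only on the part of $\Omega$ up to step $k$.

Clip the disturbance entrywise to $[-\vartheta/G,\vartheta/G]$, and let $\bar X$ be the resulting run from $x$. Applying~\eqref{eq:iss} conditionally on $\theta$ gives $\E\|X_{k_1}-\bar X_{k_1}\|\le\vartheta$. On $\mathcal E$, no clipping occurs and $\bar X=\widetilde X$. The same holds for $\theta'$. On $\mathcal E$, the bounds~\eqref{eq:copies} and~\eqref{eq:c} also give $\|\widetilde X_{k_1}-\widetilde X'_{k_1}\|\le6W^2\vartheta$. Outside $\mathcal E$, we use $\|X_{k_1}-X'_{k_1}\|\le2WH$. Altogether,
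\[
\E\|X_{k_1}-X'_{k_1}\|\le2\vartheta+6W^2\vartheta+2W\vartheta\le10W^2\vartheta .\qedhere
\]
\end{proof}

\subsection{Lower bound on the error}
\begin{theorem}\label{thm:lower}
There is a constant $c>0$, depending only on $W$, with the following property. Fix parameters satisfying Assumption~\ref{as:size}. Then there is a distribution over games such that, for every $T$-balanced schedule and every $(\kappa,G)$-stable scheme satisfying Assumptions~\ref{as:scale}--\ref{as:lip},
\begin{equation}\label{eq:lower}
\mathbb P\left(\|\widehat Q-Q^*\|>\frac cq\sqrt{\frac{H^3+H^4/\kappa}{T}}\right)\ge\frac3{10}.
\end{equation}
In particular, for each such scheme, \eqref{eq:lower} holds on some fixed game.
\end{theorem}
\begin{proof}
Let $\nu_0,\nu_1$ be the distributions of Lemma~\ref{lem:priors}, rescaled to $[-\vartheta,\vartheta]$. Draw $\iota\in\{0,1\}$ uniformly, draw $\theta\sim\nu_\iota^{\otimes N}$, and use the game $\mathcal G_\theta$. Put
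\[
v_\iota=g\int t^+\nu_\iota(dt),\qquad \Delta=v_1-v_0\ge\frac{c_0H\vartheta}{7q}.
\]
Let $f$ equal $0$ below $v_0+\Delta/4$, equal $1$ above $v_1-\Delta/4$, and be linear in between. The statistic $\varphi=f(\widehat Q(0,1,1))\in[0,1]$ is a $(2W/\Delta)$-Lipschitz function of $X_K$. We first show that
\begin{equation}\label{eq:test}
\E[\varphi\,|\,\iota=1]-\E[\varphi\,|\,\iota=0]\le3/10 .
\end{equation}

For $1\le j\le B$, define an environment $\mathcal H_{\iota,j}$ as follows. Draw $\theta^1,\dots,\theta^{j-1},\theta$ independently from $\nu_\iota^{\otimes N}$. Sample from $\mathcal G_0$ in the initial period, from $\mathcal G_{\theta^1},\dots,\mathcal G_{\theta^{j-1}}$ in the first $j-1$ blocks, and from $\mathcal G_\theta$ afterwards. We make three comparisons.

First, $\mathcal H_{\iota,1}$ differs from the true environment in at most $2NT/J_0$ risky samples. By Lemma~\ref{lem:tv}(i) and~\eqref{eq:param}, the total variation distance between their data is at most $\frac12(\mathrm e^{1/(40\mathrm e)}-1)^{1/2}\le1/20$.

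Second, $\mathcal H_{\iota,j}$ and $\mathcal H_{\iota,j+1}$ differ only in block $j$, where they use $\theta$ and $\theta^j$, respectively. Give them the same data before this block. The tables at its start are then independent of $(\theta,\theta^j)$. Within the block, use the coupling of Proposition~\ref{prop:couple}. After it, give both runs the same fresh samples from $\mathcal G_\theta$. By~\eqref{eq:iss}, the final tables differ by at most $10W^2\kappa\vartheta$ in expectation. Summing over $j$, the means of $\varphi$ in $\mathcal H_{\iota,1}$ and $\mathcal H_{\iota,B}$ differ by at most
\[
(B-1)\frac{20W^3\kappa\vartheta}{\Delta}\le\frac{140W^3c_1}{c_0}=\frac1{20}.
\]

Third, in $\mathcal H_{\iota,B}$ the risky samples form $NB$ independent groups, one for each decision state and block. Each group has its own parameter from $\nu_\iota$ and has $M\le2T/B$ samples, so that $M\vartheta^2/H\le q/(4\mathrm e)$. All other samples have the same law for both values of $\iota$. By Lemma~\ref{lem:tv}(ii), the total variation distance between the data of $\mathcal H_{0,B}$ and $\mathcal H_{1,B}$ is at most $NB2^{-q}\le1/10$.

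The first two comparisons are used once for each $\iota$, and the sum of all the errors is $3/10$. This proves~\eqref{eq:test}.

By~\eqref{eq:value} and Chebyshev's inequality,
\[
\mathbb P\big(|Q^*(0,1,1)-v_\iota|>\Delta/8\ \big|\ \iota\big)\le\frac{16q^2}{c_0^2N}\le\frac1{20}.
\]
Outside this event, $\|\widehat Q-Q^*\|\le\Delta/8$ implies $\varphi=\iota$. With $p_\iota=\mathbb P(\|\widehat Q-Q^*\|>\Delta/8\,|\,\iota)$, the left side of~\eqref{eq:test} is therefore at least $9/10-p_0-p_1$. Hence $(p_0+p_1)/2\ge3/10$. Finally, $qB\ge\max\{1,c_1H/\kappa\}$ gives
\[
\frac\Delta8\ge\frac{c_0}{56q}\sqrt{\frac{H^3\max\{1,c_1H/\kappa\}}{8\mathrm eT}},
\]
which implies~\eqref{eq:lower}.
\end{proof}

The distribution over games depends only on the parameters. The theorem can therefore be applied conditionally on a random schedule, or on any internal randomization that is independent of the transitions. Note also that the proof uses $\kappa$ only for pairs of tables that the scheme can actually reach.

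\section{Finite-time analysis of extrapolated minimax Q-learning}

We now show that Theorem~\ref{thm:lower} is tight. Fix $1\le\kappa\le H$, $\delta\in(0,1)$, and a $T$-balanced schedule with
\begin{equation}\label{eq:T}
T\ge CH^6\log^3(nT/\delta)
\end{equation}
for a sufficiently large $C$. Put $t_1=\lceil H\log T\rceil$ and $\tau=\lfloor T/(8t_1)\rfloor$. Since $4t_1\le\sqrt T$, the schedule can be cut into $4t_1$ \emph{stages}, each with at least $\tau$ samples of every triple. Define
\[
\alpha=\begin{cases}60/(\kappa\tau),&\kappa\ge60,\\ (\log T)/\tau,&\kappa<60,\end{cases}
\qquad \beta=(1-\alpha)^\tau,\qquad \ell_1=\log\frac{16nt_1}\delta,\qquad\eta=\sqrt{\alpha\ell_1}.
\]
These choices and~\eqref{eq:T} give
\begin{equation}\label{eq:facts}
\gamma^{t_1}\le\frac1T\le\alpha\le\frac{CH\log^2T}{\kappa T},\qquad \alpha\le\eta^2,\qquad\eta H^{5/2}\le\frac1{10}.
\end{equation}
If $\kappa<60$, then $\beta\le1/T$. If $\kappa\ge60$, then $p:=1/(1-\beta)\le1+1/(\alpha\tau)\le\kappa/30$, and in particular $\beta\le\gamma$.

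\begin{algorithm}[t]
\caption{Extrapolated minimax Q-learning}\label{alg}
\begin{algorithmic}[1]
\State Set $Q=Q_0=Q_{-1}=0$.
\For{stage $t=1,\dots,4t_1$}
\State Set $v_{t-1}=(\M Q_{t-1}-\beta\M Q_{t-2})/(1-\beta)$ if $\kappa\ge60$, and $v_{t-1}=\M Q_{t-1}$ otherwise.
\State For each of the first $\tau$ samples $s'$ of each triple $z$ in this stage, update
\[
Q(z)\leftarrow Q(z)+\alpha\{r(z,s')+\gamma v_{t-1}(s')-Q(z)\}.
\]
\State Set $Q_t=Q$.
\EndFor
\State Return $\widehat Q=Q_{4t_1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Overshoot}
\begin{proposition}\label{prop:overshoot}
Algorithm~\ref{alg} is a $(\kappa,7H)$-stable scheme with $m=3$. It satisfies Assumptions~\ref{as:scale}--\ref{as:lip} with $W=1$, $\omega=1$, $\Lambda=CH\log^2T$ and $L=\kappa$.
\end{proposition}
\begin{proof}
The tables in stage $t$ are $Q,Q_{t-1},Q_{t-2}$. Each entry is a convex combination of zero and past targets, and each target has weight at most $\alpha$. This gives the conditions on the weights. The case $\kappa<60$ now follows from Proposition~\ref{prop:nonexp} and $1+\gamma H=H$.

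Let $\kappa\ge60$. The backup has Lipschitz constant at most $2p\le\kappa$. Since $\M$ is positively homogeneous and nonexpansive,
\[
\|v_t\|\le p\|Q_t-\beta Q_{t-1}\|\le1+\gamma\|v_{t-1}\| .
\]
By induction, all backups and tables are bounded by $H$.

It remains to prove~\eqref{eq:iss}. Suppose the two runs start during stage $t_0$, at distance $d_0=\|x-x'\|$. Put $\Delta_t=Q'_t-Q_t$ and $u_t=\M Q'_t-\M Q_t$, so that $\|u_t\|\le\|\Delta_t\|$. The targets of one stage have total weight at most $1-\beta$. Hence, during stage $t$, the distance between the working tables $Q$ and $Q'$ grows by at most
\begin{equation}\label{eq:within}
\|\Delta_{t-1}\|+\|\Delta_{t-2}\|+\bar d .
\end{equation}
In particular, $\rho_t:=\Delta_t-\gamma Pu_{t-1}$ satisfies $\|\rho_{t_0}\|\le4d_0+\bar d$.

For $t>t_0$, let $\widehat P_t$ be the empirical transition matrix of stage $t$, in which the $i$-th sample of a triple has weight $p\alpha(1-\alpha)^{\tau-i}$. Then
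\[
\Delta_t=\beta\Delta_{t-1}+\gamma\widehat P_t(u_{t-1}-\beta u_{t-2})+(1-\beta)\tilde d_t,\qquad\|\tilde d_t\|\le\bar d,
\]
or equivalently
\[
\rho_t=\beta\rho_{t-1}+\gamma(\widehat P_t-P)(u_{t-1}-\beta u_{t-2})+(1-\beta)\tilde d_t .
\]
The squared sample weights in a row of $\widehat P_t$ sum to at most $p\alpha$. For a vector $u$ fixed before stage $t$, Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
\E\|(\widehat P_t-P)u\|\le\sqrt{2p\alpha\log(2n)}\,\|u\|\le\sqrt{2p}\,\eta\|u\|.
\]
With $\bar\Delta=\max_{t\ge t_0-2}\E\|\Delta_t\|<\infty$, it follows that
\[
\E\|\rho_t\|\le4d_0\beta^{t-t_0}+\bar d+(2p)^{3/2}\eta\bar\Delta,\qquad t\ge t_0 .
\]
Iterating $\|\Delta_t\|\le\gamma\|\Delta_{t-1}\|+\|\rho_t\|$ yields
\[
\bar\Delta\le d_0+4pd_0+H\bar d+H(2p)^{3/2}\eta\bar\Delta .
\]
The last coefficient is at most $1/2$, by $p\le H$ and~\eqref{eq:facts}. Thus $\bar\Delta\le10pd_0+2H\bar d$. By~\eqref{eq:within}, the expected distance at any step is at most $3\bar\Delta+\bar d\le\kappa d_0+7H\bar d$.
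\end{proof}

\subsection{Upper and lower comparison bounds}
Let $\sigma^2(z)$ be the variance of $V^*(s')$ for $s'\sim P(\cdot|z)$. The next lemma is a comparison form of the total variance argument of~\cite{azar13}. Fixed envelopes for the nonlinear update are also used in~\cite{peng}.

\begin{lemma}\label{lem:envelope}
Let $0\le\lambda\le1/(2H)$. If $|Q_t-FQ_{t-1}|\le\lambda(\gamma\sigma^2+H)$ for $t_0<t\le t'$, then
\[
\|Q_{t'}-Q^*\|\le3\lambda H^2+\gamma^{t'-t_0}\|Q_{t_0}-Q^*\| .
\]
\end{lemma}
\begin{proof}
The function $\psi(v)=v-\lambda v^2+3\lambda H^2$ is increasing and concave on $[-H,H]$. Put $Q^U=\psi(Q^*)$, so that $Q^*\le Q^U\le Q^*+3\lambda H^2$. Then $\M Q^U\le\psi(V^*)$. This is an equality for alternating games. For simultaneous games, it follows by fixing the adversary's optimal mixed action and using Jensen's inequality. Therefore
\[
FQ^U\le Q^*-\gamma\lambda\{(PV^*)^2+\sigma^2\}+3\gamma\lambda H^2 .
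\]
Since $(Q^*)^2=(R+\gamma PV^*)^2\le\gamma(PV^*)^2+2H$, we obtain $FQ^U+\lambda(\gamma\sigma^2+H)\le Q^U$. Monotonicity of $F$ and induction give $Q_t\le Q^U+\gamma^{t-t_0}\|Q_{t_0}-Q^*\|$.

For the lower bound, take $Q^L=Q^*+\lambda(Q^*)^2-3\lambda H^2$, an increasing convex function of $Q^*$. Fixing the user's optimal action gives in the same way $FQ^L-\lambda(\gamma\sigma^2+H)\ge Q^L$. Hence $Q_t\ge Q^L-\gamma^{t-t_0}\|Q_{t_0}-Q^*\|$.
\end{proof}

\subsection{Upper bound on the error}
\begin{theorem}\label{thm:upper}
Let $1\le\kappa\le H$ and assume~\eqref{eq:T}. On every game, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\|\widehat Q-Q^*\|\le16\eta H^{3/2}\le C\sqrt{\frac{H^4\log^3(nT/\delta)}{\kappa T}} .
\]
\end{theorem}
\begin{proof}
Let $e_{t,i}(z)$ be the $i$-th target of $z$ in stage $t$ minus its conditional mean, so that $|e_{t,i}|\le2H$. With $\zeta_t=\sum_{i=1}^\tau\alpha(1-\alpha)^{\tau-i}e_{t,i}$, we have
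\[
Q_t=\beta Q_{t-1}+(1-\beta)(R+\gamma Pv_{t-1})+\zeta_t .
\]
Put $\xi_t=Q_t-FQ_{t-1}$, which has norm at most $2H$. Substituting $v_{t-1}$ gives $\xi_t=\beta\xi_{t-1}+\zeta_t$ if $\kappa\ge60$, and $\xi_t=\beta(Q_{t-1}-FQ_{t-1})+\zeta_t$ otherwise.

In either case, whenever $t\ge t_0+t_1$, the entry $\xi_t(z)$ is the sum of a term of size at most $2H\alpha$ and a weighted sum of martingale differences $e_{t',i}(z)$ with $t_0<t'\le t$. The weights are deterministic and at most $\alpha$, and their squares sum to at most $\alpha$.

First take $t_0=0$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\|\xi_t\|\le2H\alpha+2\sqrt2H\eta\le3H\eta\qquad\text{for all }t\ge t_1 .
\]
On this event, contraction gives $\|Q_t-Q^*\|\le2H\alpha+3H^2\eta\le4H^2\eta$ for $t\ge2t_1-1$. Consequently $\|v_t-V^*\|\le8H^3\eta\le\sqrt H$ for $t\ge2t_1$. The conditional standard deviation of $e_{t,i}(z)$ for $t>2t_1$ is then at most $\sigma(z)+2\sqrt H$.

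Next take $t_0=2t_1$. Freedman's inequality~\cite{freedman} states that a martingale with increments bounded by $h$ has probability at most $2\mathrm e^{-\ell_1}$ of exceeding $\sqrt{2v\ell_1}+2h\ell_1/3$ in absolute value while its predictable variation is at most $v$. Thus, outside a further event of probability $\delta/2$, for all $t\ge3t_1$,
\begin{align*}
|\xi_t|&\le2H\alpha+\sqrt2\,\eta(\sigma+2\sqrt H)+\tfrac43H\eta^2
\le\eta(\sqrt2\,\sigma+4\sqrt H)\le\frac{5\eta}{\sqrt H}(\gamma\sigma^2+H).
\end{align*}
Here we used~\eqref{eq:facts} and $\sqrt2\,\sigma\le\sigma^2/(2\sqrt H)+\sqrt H$. Lemma~\ref{lem:envelope}, applied with $\lambda=5\eta/\sqrt H\le1/(2H)$ from stage $3t_1$ to stage $4t_1$, gives
\[
\|\widehat Q-Q^*\|\le15\eta H^{3/2}+2H\alpha\le16\eta H^{3/2}.
\]
The last inequality of the theorem follows from~\eqref{eq:facts}.
\end{proof}

Combining Theorem~\ref{thm:lower}, Proposition~\ref{prop:overshoot} and Theorem~\ref{thm:upper} gives the precise form of~\eqref{eq:law}.

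\begin{corollary}\label{cor:law}
Fix $W\ge1$, $\omega\in(1/2,1]$, and a sufficiently large exponent $d$, and put $\bar H=H\log(nT)$. For $1\le\kappa\le H$, consider all $(\kappa,G)$-stable schemes on a $T$-balanced schedule that satisfy Assumptions~\ref{as:scale}--\ref{as:lip} with $G,L,\Lambda,\log m\le\bar H^d$. Suppose $|\mathcal A|\ge2$, and suppose $|\mathcal S|$ and $T$ exceed a suitable fixed polynomial in $\bar H$. Then the smallest error that such a scheme can guarantee on every game with probability $3/4$ is
\[
\frac{H^2}{\sqrt{\kappa T}},
\]
up to factors polynomial in $\log(nT)$.
\end{corollary}

Solving~\eqref{eq:lower} for $\kappa$ gives the consequence for efficient algorithms.

\begin{corollary}\label{cor:peak}
Under the assumptions of Theorem~\ref{thm:lower}, suppose that a scheme achieves $\|\widehat Q-Q^*\|\le M\sqrt{H^3/T}$ on every game with probability $3/4$. Then $\kappa\ge c^2H/(qM)^2$. In particular, every common Lyapunov norm of its switching system has condition number at least $c^2H/(qM)^2$ relative to the infinity norm.
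\end{corollary}

\section*{Conclusion}
For multi-table Q-learning in zero-sum Markov games, we have shown that the product of the overshoot and the optimal sample complexity per entry is $H^4/\varepsilon^2$, up to logarithmic factors, over the whole range $1\le\kappa\le H$. A larger transient response is thus both necessary and sufficient for a proportional saving in samples. It remains open whether the same law holds for state spaces that are small relative to the horizon, for Markovian observations, or for discontinuous backups.

\begin{thebibliography}{99}
\bibitem{watkins} C. Watkins and P. Dayan, ``Q-learning,'' \emph{Machine Learning}, vol. 8, 1992.
\bibitem{littman} M. Littman, ``Markov games as a framework for multi-agent reinforcement learning,'' in \emph{ICML}, 1994.
\bibitem{shapley} L. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci.}, vol. 39, 1953.
\bibitem{azar13} M. Azar, R. Munos, and H. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, vol. 91, 2013.
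\bibitem{li} G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, ``Is Q-learning minimax optimal? A tight sample complexity analysis,'' arXiv:2102.06548.
\bibitem{sidford18} A. Sidford, M. Wang, X. Wu, L. Yang, and Y. Ye, ``Near-optimal time and sample complexities for solving Markov decision processes with a generative model,'' in \emph{NeurIPS}, 2018.
\bibitem{wainwright} M. Wainwright, ``Variance-reduced Q-learning is minimax optimal,'' arXiv:1906.04697.
\bibitem{kozuno} T. Kozuno et al., ``KL-entropy-regularized RL with a generative model is minimax optimal,'' arXiv:2205.14211.
\bibitem{leehuhe} D. Lee, J. Hu, and N. He, ``A discrete-time switching system analysis of Q-learning,'' \emph{SIAM J. Control Optim.}, vol. 61, 2023.
\bibitem{lee23} D. Lee, ``Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: Switching system approach,'' arXiv preprint, June 2023.
\bibitem{lee26} D. Lee, ``Switching theory for Q-learning,'' arXiv:2604.19569.
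\bibitem{hasselt} H. van Hasselt, ``Double Q-learning,'' in \emph{NeurIPS}, 2010.
\bibitem{peng} Y. Peng, ``Hitting-time bounds for asynchronous Q-learning,'' arXiv:2610.13901.
\bibitem{zhang} Y. Zhang, D. Huo, Y. Chen, and Q. Xie, ``Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA,'' arXiv:2404.06023.
\bibitem{salgia} S. Salgia and Y. Chi, ``The sample-communication complexity trade-off in federated Q-learning,'' in \emph{NeurIPS}, 2024.
\bibitem{survey} Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, and Y. Yan, ``Statistical foundations of reinforcement learning: A non-asymptotic perspective,'' arXiv:2610.41903.
\bibitem{sidford20} A. Sidford, M. Wang, L. Yang, and Y. Ye, ``Solving discounted stochastic two-player games with near-optimal time and sample complexity,'' in \emph{AISTATS}, 2020.
\bibitem{vieillard} N. Vieillard et al., ``Leverage the average: An analysis of KL regularization in reinforcement learning,'' in \emph{NeurIPS}, 2020.
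\bibitem{speedy} M. Azar, R. Munos, M. Ghavamzadeh, and H. Kappen, ``Speedy Q-learning,'' in \emph{NeurIPS}, 2011.
\bibitem{peaking} H. Sussmann and P. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{transient} H. Mohammadi, S. Samuelson, and M. Jovanovi\'c, ``Transient growth of accelerated optimization algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{devolder} O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol. 113, 1999.
\bibitem{cailow} T. Cai and M. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol. 39, 2011.
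\bibitem{sznitman} A.-S. Sznitman, ``Topics in propagation of chaos,'' Lecture Notes in Mathematics, vol. 1464, 1991.
\bibitem{maxmin} Q. Lan, Y. Pan, A. Fyshe, and M. White, ``Maxmin Q-learning: Controlling the estimation bias of Q-learning,'' in \emph{ICLR}, 2020.
\bibitem{freedman} D. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, 1975.
\end{thebibliography}

\appendices
\section{Technical lemmas}

\begin{lemma}\label{lem:chernoff}
Let $\chi_u$ be independent Bernoulli variables with mean $\pi_0$. Let $0\le w_u\le\bar w$ and $\sum_uw_u\le W$, where $W\ge1$. If $\bar w\ell\le\pi_0$, then $\mathbb P(\sum_uw_u\chi_u>3W\pi_0)\le\mathrm e^{-\ell}$.
\end{lemma}
\begin{proof}
Since $\mathrm e^x\le1+2x$ on $[0,1]$, we have $\E\exp(\sum_uw_u\chi_u/\bar w)\le\exp(2W\pi_0/\bar w)$. Markov's inequality bounds the probability by $\exp(-W\pi_0/\bar w)\le\mathrm e^{-\ell}$.
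\end{proof}

\begin{lemma}[Moment-matching priors~\cite{lns,cailow}]\label{lem:priors}
There is $c_0\in(0,1]$ with the following property. For every even $q\ge2$, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $q$ such that $\int t^+\nu_1(dt)-\int t^+\nu_0(dt)\ge c_0/q$.
\end{lemma}
\begin{proof}
Let $\delta_q>0$ be the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $q$. By~\cite[Lemma~1]{cailow}, there are two distributions on $[-1,1]$ with equal moments up to order $q$ whose means of $|t|$ differ by $2\delta_q$. By Bernstein's theorem, recalled in~\cite{cailow}, $q\delta_q$ has a positive limit. The claim follows from $t^+=(t+|t|)/2$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\operatorname{TV}$ denote the total variation distance.
\begin{enumerate}
\item[(i)] If $|t_1|,\dots,|t_M|\le\vartheta$, then $\operatorname{TV}(P_{t_1}\otimes\dots\otimes P_{t_M},P_0^{\otimes M})\le\frac12(\mathrm e^{M\vartheta^2/H}-1)^{1/2}$.
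\item[(ii)] Let $\nu_0,\nu_1$ be distributions on $[-\vartheta,\vartheta]$ with equal moments up to order $q$. If $M\vartheta^2/H\le q/(4\mathrm e)$, then
\[
\operatorname{TV}\Big(\int P_t^{\otimes M}\nu_0(dt),\int P_t^{\otimes M}\nu_1(dt)\Big)\le2^{-q}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi_u$ equal $1,-1,0$ when the $u$-th sample is $\oplus,\ominus,0$, respectively. Under $P_0^{\otimes M}$, the $\chi_u$ are independent, with mean zero and variance $1/H$. The density of $P_{t_1}\otimes\dots\otimes P_{t_M}$ with respect to this measure is $\prod_u(1+t_u\chi_u)$. The total variation distance is at most half the $L^2$ distance between densities. Part (i) follows because the second moment of this density is $\prod_u(1+t_u^2/H)$.

For part (ii), expand $\prod_u(1+t\chi_u)=\sum_jt^jS_j$, where $S_j$ is the $j$-th elementary symmetric polynomial in the $\chi_u$. The $S_j$ are orthogonal, and $\E S_j^2=\binom MjH^{-j}$. The $j$-th moments of the two priors agree for $j\le q$, and otherwise differ by at most $2\vartheta^j$. Hence
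\[
\operatorname{TV}^2\le\sum_{j>q}\binom Mj\Big(\frac{\vartheta^2}H\Big)^j\le\sum_{j>q}\Big(\frac{\mathrm eM\vartheta^2}{jH}\Big)^j\le\sum_{j>q}4^{-j}\le4^{-q}.\qedhere
\]
\end{proof}

\end{document}
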